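# The Hölder Threshold 1/3 for ε-Graph Energies with $W^{1,1}$ Connectivity Density in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error between the Dirichlet energy of an $\varepsilon$-graph, weighted through the geodesic distance of a connectivity density $g$, and its continuum limit. Yang, Lee, Calder and Hao proved an $O(\varepsilon)$ bound for Lipschitz $g$ and related its prefactor to the $W^{1,1}$-norm of $g$. We determine how far this extends. In three dimensions, for densities that lie between two positive constants and are bounded in $W^{1,1}\cap C^{0,\alpha}$, the worst-case error in the large-sample limit has order exactly $\varepsilon^{\min\{1,\,2\alpha/(1-\alpha)\}}$. It is therefore of first order if and only if $\alpha\ge1/3$. For $\alpha<1/3$, a single density attains the slower rate up to a logarithmic factor. In dimension $d\ge3$ we also find the sharp rate on $W^{1,p}\cap C^{0,\alpha}$, $1\le p<d-1$, provided that $p\ge(d-1)(d-2)/d$ or $\alpha$ is sufficiently small.

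**Key words.** $\varepsilon$-graph, connectivity density, sharp convergence rate, Kakeya-type estimate

## 1. Introduction

Graph models of transport in the brain join nearby regions by edges whose weights reflect the cost of travel between them. If this cost is a path integral of a density $g$, a thin fiber of low cost can change many edge weights while occupying almost no volume. A continuum diffusion model sees $g$ only through a volume integral. It is thus natural to ask how much regularity of $g$ is needed for the two descriptions to agree, and at what rate.

Yang, Lee, Calder and Hao [13] compared the large-sample graph energy $I_\varepsilon$ with a local energy $I$. For Lipschitz $g$ they proved $|I_\varepsilon-I|\le C_*\varepsilon$, where $C_*$ involves the integral over $x$ of $\sup_{B(x,C\varepsilon)}|\nabla g|$. If $g$ is fixed and $|\nabla g|$ is continuous almost everywhere, this integral tends to a $W^{1,1}$-seminorm. This leaves open whether the $W^{1,1}$-norm controls the error at a given $\varepsilon$, or for densities that are not Lipschitz.

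In this work we show that it does not when $d\ge3$, and for $d=3$ we identify exactly how much Hölder continuity must be added. Over a bounded set of densities in $W^{1,1}\cap C^{0,\alpha}$, with fixed positive upper and lower bounds,
$$\sup_g\ \sup_{\|u\|_{C^{1,1}}\le1}|I_\varepsilon[u]-I[u]|\asymp\varepsilon^{\min\{1,\,2\alpha/(1-\alpha)\}}\qquad(d=3).$$
The endpoint $\alpha=1/3$ is included without logarithmic loss (Theorem 3.3). Below it, even one fixed density can converge more slowly than first order (Theorem 3.6). Corollary 3.7 gives the sharp rate for $W^{1,p}$ and in higher dimensions, apart from a range of parameters in $d\ge4$ where our bounds do not match.

Convergence rates for graph Laplacians are well understood when the geometry is smooth [5, 9], and Xu [12] recently proved pointwise convergence for weights built from smooth divergences. For rough metrics, Dong, Li and Xu [8] obtained qualitative convergence of distances under $W^{1,p}$ convergence, for exponents $p$ in a range above $d-1$. Allen and Bryden [1] and Allen and Naples [2] bound distances from above by integral norms of the metric. Their convergence theorems exclude shortcuts, such as those in [3], by a hypothesis. Our problem is to measure the effect of shortcuts for $p<d-1$, and we know of no earlier sharp rate in this range.

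The lower bound uses a network of thin tubes in which $g$ is lowered by $\delta$. The tubes have direction spacing $\sqrt\delta$ and position spacing $\varepsilon\sqrt\delta$. Changing a conformal metric along an embedded network is a known device, see for example [6], and the square-root spacing is familiar from Euclidean spanners [4, 11].

The upper bound must exclude networks in which many optimal paths share the same cheap region. We select a well-spaced family of optimal paths, remove the parts where they turn, and estimate the overlap of the remainder by Córdoba's $L^2$ method for the Kakeya problem [7]. Incidences of well-spaced straight tubes were studied by Guth, Solomon and Wang [10]. Our paths are straight only in a mean-square sense, so we prove the estimate we need directly.

## 2. Weighted Graphs with Rough Density

### 2.1. The ε-graph and its energies

We use the model of [13]. Throughout, $d\ge3$, $m=d-1$, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. We write $B_r=B(0,r)$.

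**Assumption 2.1.** The set $\Omega\subset\mathbb R^d$ is the closure of a bounded $C^{1,1}$ domain, and $\rho$ is a positive Lipschitz probability density on $\Omega$. The kernel $\eta$ is Lipschitz, nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$. The density $g$ is continuous, lies in $W^{1,1}(\Omega)$, and satisfies $a\le g\le b$ for fixed constants $0<a<b$.

Let $d_g(x,y)$ be the infimum of $\int_\gamma g\,ds$ over Lipschitz paths in $\Omega$ from $x$ to $y$. For i.i.d. points $x_1,\dots,x_n$ with density $\rho$, the discrete, nonlocal and local energies are
$$E_n[u]=\frac1{\sigma_\eta n^2\varepsilon^{d+2}}\sum_{i,j}\eta\Big(\frac{d_g(x_i,x_j)}\varepsilon\Big)(u(x_i)-u(x_j))^2,$$
$$I_\varepsilon[u]=\frac1{\sigma_\eta\varepsilon^{d+2}}\int_\Omega\int_\Omega\eta\Big(\frac{d_g(x,y)}\varepsilon\Big)(u(x)-u(y))^2\rho(x)\rho(y)\,dy\,dx,$$
$$I[u]=\int_\Omega\frac{\rho^2|\nabla u|^2}{g^{d+2}}\,dx,\qquad\text{where }\ \sigma_\eta=\int_{\mathbb R^d}\eta(|w|)w_1^2\,dw.$$

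Write $[g]_\alpha$ for the Hölder seminorm. For $1\le p<m$, $0<\alpha<1$ and fixed $M>0$, let $\mathcal G_{p,\alpha}$ be the class of densities in Assumption 2.1 with $\|\nabla g\|_{L^p}\le M$ and $[g]_\alpha\le M$. The worst-case error is
$$\mathcal E_{p,\alpha}(\varepsilon)=\sup\big\{|I_\varepsilon[u]-I[u]|:\ g\in\mathcal G_{p,\alpha},\ \|u\|_{C^{1,1}}\le1\big\}.$$
Our rates are expressed through the exponents
$$\beta=\frac{m\alpha}{(m-p)(1-\alpha)},\qquad \beta_*=\frac{2p}{(d-2)(m-p)}.$$

We always normalize $\|u\|_{C^{1,1}}\le1$. Constants $c,C>0$ may depend on $\Omega,\rho,\eta,a,b,p,\alpha,M$ unless stated otherwise.

### 2.2. Preliminaries

The geometric input is an estimate at unit scale for the average saving achieved by optimal paths. Put $\Lambda=b/a$ and $R=\Lambda+4$. If the domain of $g$ contains $\overline{B_R}$, let $g_B$ be the mean of $g$ over $B_R$ and set
$$\mathcal A[g]=\int_{B_1}\int_{\mathbb S}\big(g_B-d_g(x,x+e)\big)_+\,de\,dx.$$
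We also put $P=\max\{p,2\}$ and $s=p+\alpha(P-p)$.

**Proposition 2.2.** *Let $1\le p<m$ and $0<\alpha<1$ satisfy $\beta\le1$. Suppose that $\mu=\|\nabla g\|_{L^p(B_R)}<\infty$ and that $[g]_\alpha\le H$ on $B_R$, with $H>0$. There are $\kappa,C>0$, depending only on $d,p,\alpha,a,b$, such that for every $\tau>0$,*
$$\mathcal A[g]\le C\Big(\tau+\mu+\mu^pH^{(m-p)/\alpha}\tau^{1-m/\beta}+\mu^pH^{P-p}\sum_\Delta\Delta^{1-P}Z(\Delta)\Big).\tag{2.1}$$
*The sum runs over $\Delta=2^j\tau<b\Lambda$, $j\ge0$. With $\theta=(\Delta/(b\Lambda))^{1/2}$,*
$$Z(\Delta)=\Big(\sum_{t\in\mathcal T}\big[t^s(\theta/t)^{d-2}\big]^{1/P}\Big)^P,\qquad \mathcal T=\{t=2^{-k}:\ t\le\theta,\ Ht^\alpha>\kappa\Delta\}.$$

The proof is in Appendix A. The last term of (2.1) accounts for crossings of optimal paths. When $d=3$ we have $P=2$ and $1<s<2$, so summing a geometric series gives
$$Z(\Delta)\le C\Delta^{s/2},\qquad \sum_\Delta\Delta^{1-P}Z(\Delta)\le C\tau^{s/2-1}.\tag{2.2}$$

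## 3. Energy Estimates

### 3.1. From discrete energy to nonlocal energy

The sampling error does not depend on the regularity of $g$.

**Theorem 3.1** ([13, Theorem 3.1]). *For Lipschitz $u$ and $0<\delta\le1$,*
$$|E_n[u]-I_\varepsilon[u]|\le C\operatorname{Lip}(u)^2(\delta+1/n)$$
*with probability at least $1-2\exp(-cn\varepsilon^d\delta^2)$. The constants depend on $g$ only through its lower bound.*

Take $\delta=\varepsilon$ and $n\ge1/\varepsilon$. For each $g$ and $u$, the upper bounds below, and the lower bounds with $\beta<1$, then hold for $E_n$ with probability at least $1-2\exp(-cn\varepsilon^{d+2})$.

### 3.2. From nonlocal energy to local energy

Let $\Omega_r=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>r\}$ and $U_\varepsilon=\Omega_{(R+1)\varepsilon/a}$. We have $d_g(x,y)\ge a|x-y|$ and $|\Omega\setminus U_\varepsilon|\le C\varepsilon$. Hence the points $x\notin U_\varepsilon$ contribute $O(\varepsilon)$ to both energies. Expanding $u$ and $\rho$ at $x$, as in [13], gives
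$$I_\varepsilon[u]-I[u]=\frac1{\sigma_\eta}\int_{U_\varepsilon}\int_{|w|\le1/a}\Big[\eta\Big(\frac{d_g(x,x+\varepsilon w)}\varepsilon\Big)-\eta(g(x)|w|)\Big](\nabla u(x)\cdot w)^2\rho^2(x)\,dw\,dx+O(\varepsilon).\tag{3.1}$$
The remainder depends on $g$ only through $a$ and $b$.

Let $L_g(x,y)\ge d_g(x,y)$ be the integral of $g$ along the segment from $x$ to $y$. The translation estimate for $W^{1,1}$ functions gives, for every $e\in\mathbb S$,
$$\int_{\Omega_r}\big|r^{-1}L_g(x,x+re)-g(x)\big|\,dx\le r\|\nabla g\|_{L^1}.\tag{3.2}$$

For $x_0\in\Omega_{Rr}$ define the rescaled density $g^{x_0,r}(z)=g(x_0+rz)$. By Fubini's theorem,
$$\int_{\Omega_{Rr}}\|\nabla g^{x_0,r}\|_{L^p(B_R)}^p\,dx_0\le|B_R|\,r^p\|\nabla g\|_{L^p}^p.\tag{3.3}$$

**Lemma 3.2.** *Under Assumption 2.1, with $C=C(\Omega,\rho,\eta,a,b)$,*
$$|I_\varepsilon[u]-I[u]|\le C\varepsilon(1+\|\nabla g\|_{L^1})+C\sup_{0<r\le\varepsilon/a}\int_{\Omega_{Rr}}\mathcal A[g^{x_0,r}]\,dx_0.$$

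*Proof.* Write $\varepsilon w=re$ in (3.1). Since $\eta$ is Lipschitz and $d_g\le L_g$, the absolute value of the bracket is at most a constant times
$$|r^{-1}L_g(x,x+re)-g(x)|+\big(g(x)-r^{-1}d_g(x,x+re)\big)_+.$$
The first term is controlled by (3.2). For the second, note that every $\phi\ge0$ satisfies
$$\int_{U_\varepsilon}\phi\,dx\le\frac1{|B_1|}\int_{\Omega_{Rr}}\int_{B_1}\phi(x_0+rz)\,dz\,dx_0.$$
At $x=x_0+rz$, with $\tilde g=g^{x_0,r}$, the second term is at most
$$|\tilde g(z)-\tilde g_B|+\big(\tilde g_B-d_{\tilde g}(z,z+e)\big)_+.$$
Poincaré's inequality and (3.3) with $p=1$ finish the proof. ∎

We first treat $d=3$ and $p=1$, keeping the dependence on $g$ explicit.

**Theorem 3.3.** *Let $d=3$ and $1/3\le\alpha\le1$. Suppose that Assumption 2.1 holds and $g\in C^{0,\alpha}(\Omega)$. Then for $0<\varepsilon\le1$,*
$$|I_\varepsilon[u]-I[u]|\le C\varepsilon\big(1+\|\nabla g\|_{L^1}\big)+C\varepsilon^{3\alpha}[g]_\alpha^3,$$
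*where $C$ depends only on $\Omega,\rho,\eta,a,b$.*

*Proof.* If $g$ is constant, then $\mathcal A[g^{x_0,r}]=0$. Otherwise, the $C^{0,1/3}$-seminorm of $g^{x_0,r}$ on $B_R$ is at most $H=2Rr^\alpha[g]_\alpha>0$. Apply Proposition 2.2 with $p=1$ and Hölder exponent $1/3$, for which $\beta=1$ and $s=4/3$. By (2.2),
$$\mathcal A[g^{x_0,r}]\le C\big(\tau+\mu+\mu H^3\tau^{-1}+\mu H\tau^{-1/3}\big).$$
The choice $\tau=H^3$ gives $\mathcal A[g^{x_0,r}]\le C(\mu+H^3)$. Now use (3.3) and Lemma 3.2. ∎

In particular, for $\alpha>1/3$ the prefactor as $\varepsilon\to0$ involves only the $W^{1,1}$-norm, with no Lipschitz hypothesis on $g$.

**Theorem 3.4.** *Let $d\ge3$, $1\le p<d-1$ and $0<\alpha<1$. For all sufficiently small $\varepsilon$,*
$$\mathcal E_{p,\alpha}(\varepsilon)\le C\varepsilon^{\min\{1,\beta,\beta_*\}}.$$

*Proof.* The exponent $\beta$ increases continuously from $0$ to $\infty$ with $\alpha$. Since $\Omega$ is bounded, we may lower $\alpha$, enlarge $M$, and assume $\beta\le\min\{1,\beta_*\}$.

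For $r\le1/2$, apply Proposition 2.2 to $g^{x_0,r}$ with $H=Mr^\alpha$ and $\tau=r^\beta$. By (3.3),
$$\int_{\Omega_{Rr}}\mathcal A[g^{x_0,r}]\,dx_0\le C\big(r^\beta+r+r^mr^{\beta-m}+Y\big),\qquad Y=r^s\sum_\Delta\Delta^{1-P}Z(\Delta).$$
By Lemma 3.2 it suffices to prove $Y\le Cr^\beta$.

*Case 1: $d=3$.* By (2.2), $Y\le Cr^{s+\beta(s/2-1)}$, so we need $\beta\le2s/(4-s)$. If $s\ge4/3$, this follows from $\beta\le1$. If $s<4/3$, use $2-s=(2-p)(1-\alpha)$ and $s-1-\alpha=(p-1)(1-\alpha)\ge0$ to obtain
$$\beta=\frac{2\alpha}{2-s}\le\frac{2(s-1)}{2-s}\le\frac{2s}{4-s}.$$
The last inequality is equivalent to $3s\le4$.

*Case 2: $d\ge4$ and $p\ge d-2$.* Here $P=s=p\ge2$, and $t^p(\theta/t)^{d-2}\le\theta^p$ for $t\le\theta$. The sums over $t$ and $\Delta$ each have $O(\log(1/r))$ terms. Since $\Delta\ge r$,
$$Y\le Cr^{1+p/2}\log^{p+1}(1/r)\le Cr\le Cr^\beta.$$

*Case 3: $d\ge4$ and $p<d-2$.* Here $s<d-2$, and every $t\in\mathcal T$ exceeds $c\Delta^{1/\alpha}/r$. Thus
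$$Z(\Delta)\le C\theta^{d-2}(\Delta^{1/\alpha}/r)^{s-d+2}.$$
It follows that $Y\le Cr^{d-2}\sum_\Delta\Delta^\nu$, where
$$\nu=\frac d2-p-\frac{d-2-p}\alpha<2-\frac d2\le0.$$
Hence $Y\le Cr^{d-2+\beta\nu}$. Substituting $1/\alpha=1+m/((m-p)\beta)$ gives
$$d-2+\beta\nu=\beta+\frac{d-2}2(\beta_*-\beta)\ge\beta.\qquad∎$$

### 3.3. Lower bounds

The next lemma constructs a network that shortens every interior edge of length comparable to $h$.

**Lemma 3.5.** *Let $1\le p<m$ and $0<\alpha<1$. For all sufficiently small $h,\delta>0$ there is a Lipschitz function $v=v_{h,\delta}:\Omega\to[0,\delta]$ with*
$$[v]_\alpha\le M,\qquad \|\nabla v\|_{L^p}^p+|\{v>0\}|\le Ch^{-m}\delta^{m/\beta}.\tag{3.4}$$
*Moreover, if $g$ satisfies Assumption 2.1, $g\le b-v$, and $h/2\le\varepsilon\le h$, then*
$$I_\varepsilon[u]-I[u]\ge c\delta\int_{\{g=b\}}|\nabla u|^2\,dx-C\varepsilon(1+\|\nabla g\|_{L^1}).\tag{3.5}$$

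*Proof.* Assume $\delta\le b-a$. For $\xi\in\mathbb R^d$,
$$\int_{|w|\le1/a}\big[\eta((b-\tfrac\delta4)|w|)-\eta(b|w|)\big](\xi\cdot w)^2dw=\sigma_\eta\big((b-\tfrac\delta4)^{-d-2}-b^{-d-2}\big)|\xi|^2.\tag{3.6}$$
The region $|w|<c_1$ contributes at most $Cc_1^{d+3}\delta|\xi|^2$. Fix $c_1>0$ so small that the region $|w|\ge c_1$ contributes at least $c\delta|\xi|^2$.

Let $\theta=c_2\sqrt\delta$, with $c_2$ chosen below. Take a $\theta$-net of $\mathbb S$ with at most $C\theta^{-m}$ elements. For each direction $e$ in the net, take the lines parallel to $e$ through a cubic lattice in $e^\perp$ of spacing $\theta h/\sqrt d$. Let $\Gamma$ be the union of all these lines, and put
$$t=(\delta/M)^{1/\alpha},\qquad v(x)=\delta\big(1-\operatorname{dist}(x,\Gamma)/t\big)_+.$$
Then $[v]_\alpha\le\delta t^{-\alpha}=M$ and $|\nabla v|\le\delta/t$. At most $C\theta^{-2m}h^{-m}$ lines pass within distance $t$ of $\Omega$. Therefore
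$$|\{v>0\}|\le Ch^{-m}(t/\delta)^m,\qquad\|\nabla v\|_{L^p}^p\le Ch^{-m}(t/\delta)^{m-p}.$$
Since $t\le\delta$ for small $\delta$, and $(1/\alpha-1)(m-p)=m/\beta$, this proves (3.4).

Now let $x\in U_\varepsilon$ and $y=x+\varepsilon w$, with $c_1\le|w|\le1/a$. Put $r=|y-x|\ge c_1h/2$. The network contains a line $x'+\mathbb Re$ with $|x'-x|\le\theta h$ and $|e-(y-x)/r|\le\theta$. Consider the polygonal path with vertices
$$x,\quad x'+\tfrac r3e,\quad x'+\tfrac{2r}3e,\quad y.$$
Its sides are $(y-x)/3+\xi_k$, where $|\xi_k|\le C\theta r$ and $\xi_1+\xi_2+\xi_3=0$. The inequality
$$|z+\xi|\le|z|+\frac{z\cdot\xi}{|z|}+\frac{|\xi|^2}{2|z|}$$
shows that its length is at most $r(1+C\theta^2)$, with $C$ independent of $c_2$. On the middle side, $g\le b-\delta$. For small $c_2$ the path lies in $B(x,2r)\subset\Omega$, and
$$d_g(x,y)\le br(1+C\theta^2)-\delta r/3\le(b-\delta/4)r.$$

In (3.1), use this bound and (3.6) where $g(x)=b$ and $|w|\ge c_1$. Everywhere else use $d_g\le L_g$, the monotonicity and Lipschitz continuity of $\eta$, and (3.2). As $|\Omega\setminus U_\varepsilon|\le C\varepsilon$, we obtain (3.5). ∎

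**Theorem 3.6.** *Let $d\ge3$, $1\le p<d-1$ and $0<\alpha<1$.*

*(i) For all sufficiently small $\varepsilon$, we have $\mathcal E_{p,\alpha}(\varepsilon)\ge c\varepsilon^{\min\{1,\beta\}}$. This remains true if only Lipschitz densities are admitted.*

*(ii) Suppose that $\beta<1$ and $u$ is nonconstant. There are one density $g\in\mathcal G_{p,\alpha}$ and a constant $c_u>0$ such that, for all sufficiently small $\varepsilon$,*
$$I_\varepsilon[u]-I[u]\ge c_u\,\varepsilon^\beta|\log\varepsilon|^{-1/2}.$$

*Proof.* (i) Fix a nonconstant affine $u$. If $\beta<1$, take $h=\varepsilon$, $\delta=\omega\varepsilon^\beta$ and $g=b-v_{h,\delta}$. For a small fixed $\omega>0$, (3.4) gives $g\in\mathcal G_{p,\alpha}$ and $|\{g=b\}|\ge|\Omega|/2$. Then (3.5) gives $I_\varepsilon[u]-I[u]\ge c\varepsilon^\beta-C\varepsilon$.

If $\beta\ge1$, take $g\equiv b$. Using $d_g(x,y)\ge b|x-y|$, the inequality $2\rho(x)\rho(y)\le\rho^2(x)+\rho^2(y)$, and symmetry in $x$ and $y$, we find
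$$I[u]-I_\varepsilon[u]\ge\frac1{\sigma_\eta}\int_\Omega\rho^2(x)\int_{\{w:\,x+\varepsilon w\notin\Omega\}}\eta(b|w|)(\nabla u\cdot w)^2\,dw\,dx.$$
Suppose that $\operatorname{dist}(x,\partial\Omega)<\varepsilon/(4b)$. By the exterior ball condition, the inner region contains a ball of radius $1/(8b)$ inside $\{|w|\le1/(2b)\}$. The inner integral is then at least $c$, and the set of such $x$ has measure at least $c\varepsilon$.

(ii) Let $v_k=v_{h_k,\delta_k}$ with $h_k=2^{-k}$ and $\delta_k=k^{-1/2}h_k^\beta$, and put
$$g=b-\sup_{k\ge k_0}v_k.$$
The right side of the second bound in (3.4) is $Ck^{-m/(2\beta)}$. This is summable because $m\ge2$ and $\beta<1$.

The finite maxima of the $v_k$ converge uniformly and have Hölder seminorm at most $M$. Their gradients are dominated by $(\sum_{k\ge k_0}|\nabla v_k|^p)^{1/p}\in L^p$. For large $k_0$ we therefore have $g\in\mathcal G_{p,\alpha}$ and $\int_{\{g=b\}}|\nabla u|^2>0$. Given a small $\varepsilon$, apply (3.5) with the index $k$ for which $h_k/2<\varepsilon\le h_k$. ∎

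**Corollary 3.7.** *Let $d\ge3$, $1\le p<d-1$ and $0<\alpha<1$. If $p\ge(d-1)(d-2)/d$, or if $\beta\le\beta_*$, then*
$$\mathcal E_{p,\alpha}(\varepsilon)\asymp\varepsilon^{\min\{1,\beta\}}\qquad\text{as }\varepsilon\to0.$$
*In particular, for $d=3$ the sharp exponent is $\min\big\{1,\frac{2\alpha}{(2-p)(1-\alpha)}\big\}$ for all $1\le p<2$ and $0<\alpha<1$.*

*Proof.* The condition on $p$ is equivalent to $\beta_*\ge1$. Under either hypothesis, the exponents in Theorems 3.4 and 3.6(i) agree. ∎

**Remark 3.8.** Theorem 3.6 is consistent with [13, Theorem 3.2 and Proposition 3.3]. The Lipschitz densities in (i) vary with $\varepsilon$, and the density in (ii) is not Lipschitz. The examples show that the local supremum in the prefactor of [13] cannot be replaced by $|\nabla g(x)|$.

They also limit the straight-line approximation used for training in [13, Section 4.1]. Replace $d_g$ by $L_g$ and discard segments that leave $\Omega$. The argument for (3.1), together with (3.2), shows that the resulting energy is within $C\varepsilon(1+\|\nabla g\|_{L^1})$ of $I[u]$. For $\beta<1$, the examples in (i) therefore separate it from $I_\varepsilon[u]$ by at least $c\varepsilon^\beta$.

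## 4. Conclusion

In three dimensions, a $W^{1,1}$ bound on the connectivity density yields first-order convergence of the energy when it is combined with Hölder continuity of order $1/3$, and no smaller order suffices. Below this threshold the worst-case error has order $\varepsilon^{2\alpha/(1-\alpha)}$, and a network of straight fibers attains it.

Our bounds do not match when $d\ge4$, $p<(d-1)(d-2)/d$ and $\beta>\beta_*$. For $p=1$, Theorem 3.6 shows that first-order convergence requires $\alpha\ge(d-2)/(2d-3)$, but we have proved sufficiency only for $d=3$. A stronger version of Lemma A.3 would be a natural route to the remaining cases.

## Appendix A. Proof of Proposition 2.2

In this appendix, constants depend only on $d,p,\alpha,a,b$.

For each $(x,e)\in B_1\times\mathbb S$, choose an optimal path $\gamma:[0,\ell]\to\mathbb R^d$ from $x$ to $x+e$, parametrized by Euclidean arclength. Such a path exists by the Arzelà–Ascoli theorem and lower semicontinuity of weighted length. Comparison with the segment gives $1\le\ell\le\Lambda$, so $\gamma\subset B_{R-3}$. Comparing subpaths with their chords gives $|\sigma-\sigma'|\le\Lambda|\gamma(\sigma)-\gamma(\sigma')|$. Hence
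$$|\{\sigma:|\gamma(\sigma)-z|\le t\}|\le2\Lambda t\qquad(z\in\mathbb R^d,\ t>0).\tag{A.1}$$

Define
$$G(x,e)=\int_0^\ell\big(g_B-g(\gamma(\sigma))\big)\,d\sigma=\big(g_B-d_g(x,x+e)\big)+g_B(\ell-1),\tag{A.2}$$
$$S_\Delta=\{(x,e):\ d_g(x,x+e)<g_B,\ \ \Delta<G(x,e)\le2\Delta\}.$$
Since $G\le b\Lambda$, the set $S_\Delta$ is empty unless $\Delta<b\Lambda$. Fix $\Delta>0$ with $S_\Delta\ne\emptyset$, and recall that $\theta=(\Delta/(b\Lambda))^{1/2}<1$.

**Lemma A.1.** *If $(x,e)\in S_\Delta$, then*
$$\int_0^\ell|\gamma'-e|^2\,d\sigma\le C\theta^2,\qquad|\gamma(\sigma)-x-\sigma e|\le C\theta\quad(0\le\sigma\le\ell).$$

*Proof.* The integral equals $2(\ell-1)$, which is at most $4\Delta/a$ by (A.2). The second bound follows from the Cauchy–Schwarz inequality. ∎

Let $\pi_e$ be the orthogonal projection onto $e^\perp$. Choose a maximal family $(x_i,e_i)\in S_\Delta$, $1\le i\le N$, for which the points $(e_i,\pi_{e_i}x_i)\in\mathbb R^{2d}$ are $\theta$-separated. Let $\gamma_i:[0,\ell_i]\to\mathbb R^d$ be the corresponding paths, and put
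$$q=N\theta^{2m}.$$

**Lemma A.2.** *The outer measure of $S_\Delta$ is at most $Cq$, and $q\le C$. For $e\in\mathbb S$, $z\in\mathbb R^d$ and $\psi,t\ge\theta$,*
$$\#\{j:\ |e_j-e|\le\psi,\ \operatorname{dist}(z,\gamma_j)\le t\}\le C(\psi/\theta)^m(t/\theta)^m.\tag{A.3}$$

*Proof.* By maximality, $S_\Delta$ is covered by the $N$ sets
$$\{(x,e)\in B_1\times\mathbb S:\ |e-e_i|\le\theta,\ |\pi_ex-\pi_{e_i}x_i|\le\theta\}.$$
Each has measure at most $C\theta^{2m}$.

To prove (A.3), cover the cap of radius $\psi$ by $C(\psi/\theta)^m$ caps of radius $\theta$, and consider one with center $e'$. If $j$ is counted in (A.3) and $e_j$ lies in this cap, then $|\pi_{e_j}x_j-\pi_{e'}x_j|\le2\theta$. Also $|\pi_{e'}(x_j-z)|\le Ct$ by Lemma A.1. Thus $(e_j,\pi_{e_j}x_j)$ lies within $C\theta$ of a fixed $m$-dimensional disc of radius $Ct$. By separation there are at most $C(t/\theta)^m$ such indices.

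Taking $z=0$, $t=1$ and $\psi=2$ in (A.3) gives $q\le C$. ∎

We measure the overlap of the paths at scale $t$ by
$$F_t(z)=t^{-d}\sum_{i=1}^N\big|\{\sigma\in[0,\ell_i]:|\gamma_i(\sigma)-z|\le t\}\big|.$$
Fubini's theorem, (A.1) and (A.3) give
$$\|F_t\|_1\le CN\quad(t>0),\qquad\|F_t\|_\infty\le C\theta^{-2m}\quad(t\ge\theta).\tag{A.4}$$
Below the scale $\theta$ we separate the contributions of turning, nearly parallel and crossing paths.

**Lemma A.3.** *Let $0<t\le\theta$ and $K\ge1$. Then $F_t=F^{(0)}+F^{(1)}+F^{(2)}$, where the three functions are nonnegative and*
$$\|F^{(0)}\|_1\le CNK^{-2},\qquad\|F^{(1)}\|_\infty\le C(K/t)^m,\qquad\|F^{(2)}\|_2^2\le CNt^{2-d}\theta^{-d}.$$

*Proof.* Let $A_i$ be the closed set of $\sigma\in[0,\ell_i]$ such that
$$|\gamma_i(\sigma')-\gamma_i(\sigma)-(\sigma'-\sigma)e_i|\le K\theta|\sigma'-\sigma|\quad\text{for all }\sigma'\in[0,\ell_i].$$
Outside $A_i$, the Hardy–Littlewood maximal function of $|\gamma_i'-e_i|^2$ exceeds $K^2\theta^2$. The weak $(1,1)$ inequality and Lemma A.1 give $|[0,\ell_i]\setminus A_i|\le CK^{-2}$. Set
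$$f_i(z)=t^{-d}|\{\sigma\in A_i:|\gamma_i(\sigma)-z|\le t\}|,\qquad F=\sum_if_i,\qquad F^{(0)}=F_t-F.$$
The bound on $F^{(0)}$ follows. By (A.1), $f_i\le Ct^{-m}$.

Put $\psi_{ij}=\min\{|e_i-e_j|,|e_i+e_j|\}$. We claim that
$$\int f_if_j\,dz\le Ct^{2-d}/\psi_{ij}\qquad\text{if }\psi_{ij}>4K\theta.\tag{A.5}$$
Let $E$ be the set of $(\sigma,\varsigma)\in A_i\times A_j$ with $|\gamma_i(\sigma)-\gamma_j(\varsigma)|\le2t$. The integral is at most $Ct^{-d}|E|$. If two points of $E$ differ by $(\xi,\zeta)$, then
$$\tfrac12\psi_{ij}(|\xi|+|\zeta|)\le|\xi e_i-\zeta e_j|\le4t+K\theta(|\xi|+|\zeta|).$$
The first inequality uses the orthogonality of $e_i-e_j$ and $e_i+e_j$. The second uses the definition of $A_i$ and $A_j$. Hence $|\xi|\le16t/\psi_{ij}$. For each fixed $\sigma$, the section of $E$ has measure at most $4\Lambda t$ by (A.1). So $|E|\le Ct^2/\psi_{ij}$, which proves (A.5).

Let $T=\sum f_if_j$, summed over pairs with $\psi_{ij}>4K\theta$. Fix $i$. If $f_if_j\not\equiv0$, then $\gamma_j$ passes within $3\theta$ of one of $C/\theta$ fixed points on $\gamma_i$. By (A.3), for $\psi\ge\theta$ at most $C\theta^{-1}(\psi/\theta)^m$ such indices have $\psi_{ij}\le\psi$. Summing (A.5) over dyadic $\psi\in[\theta,2]$, and using $m\ge2$, we get
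$$\int T\,dz\le CNt^{2-d}\theta^{-d}\sum_\psi\psi^{m-1}\le CNt^{2-d}\theta^{-d}.$$

For fixed $z$ and $i$, (A.3) shows that at most $CK^m$ indices $j$ satisfy both $f_j(z)\ne0$ and $\psi_{ij}\le4K\theta$. Therefore
$$F^2\le C_1(K/t)^mF+T.$$
Let $F^{(1)}$ equal $F$ where $F\le2C_1(K/t)^m$ and zero elsewhere, and let $F^{(2)}=F-F^{(1)}$. Then $(F^{(2)})^2\le2T$. ∎

*Proof of Proposition 2.2.* We bound $q$ for the fixed $\Delta$ and then sum over $\Delta$.

**Step 1: decomposition of $g$.** Let $t$ range over $1,\frac12,\frac14,\dots$, and let $g_t(z)$ be the mean of $g$ over $B(z,t)$. Define
$$W_t(z)=\frac1{|B_{2t}|}\int_{B(z,2t)}|g(y)-g_{2t}(z)|\,dy\quad\text{for }z\in B_{R-2},$$
and $W_t=0$ elsewhere. Hölder continuity and the inequalities of Poincaré and Young give
$$\|W_t\|_\infty\le C\min\{Ht^\alpha,\ \mu t^{-m}\},\qquad\|W_t\|_1+\|W_t\|_p\le C\mu t.\tag{A.6}$$
Consequently,
$$\|W_t\|_k^k\le C(\mu t)^p(Ht^\alpha)^{k-p}\qquad\text{for }k\in\{m,P\}.\tag{A.7}$$

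Let $y\in B_{R-3}$. Then $|g_B-g_1(y)|\le C\mu$, and $|g_t(y)-g_{t/2}(y)|\le CW_t(z)$ for every $z\in B(y,t)$. Telescoping yields
$$|g_B-g(y)|\le C\mu+C\sum_tt^{-d}\int_{B(y,t)}W_t\,dz.$$
Integrate along $\gamma_i$ and average over $i$. Since $G(x_i,e_i)>\Delta$,
$$\Delta\le C\mu+C\sum_tJ_t,\qquad J_t=\frac1N\int W_tF_t\,dz.\tag{A.8}$$

**Step 2: coarse and fine scales.** For $t>\theta$, (A.4) and (A.6) give $J_t\le C\mu\min\{t/q,\ t^{-m}\}$. Splitting the sum at $t=q^{1/d}$ and using $q\le C$, we obtain
$$\mu+\sum_{t>\theta}J_t\le C\mu q^{-m/d}.\tag{A.9}$$
At every scale $J_t\le CHt^\alpha$. Thus the scales with $Ht^\alpha\le\kappa\Delta$ contribute at most $C\kappa\Delta$ to (A.8).

**Step 3: intermediate scales.** The remaining scales form $\mathcal T$. For $t\in\mathcal T$, put
$$\lambda_t=\frac{Ht^\alpha}{\kappa\Delta}>1,$$
and apply Lemma A.3 with $K=\lambda_t^{3/4}$. The numbers $\lambda_t$ form a geometric progression with ratio $2^\alpha$. Hence
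$$\sum_{t\in\mathcal T}\frac1N\int W_tF^{(0)}\le C\kappa\Delta\sum_{t\in\mathcal T}\lambda_t^{-1/2}\le C\kappa\Delta.$$
The constants so far are independent of $\kappa$. Fix $\kappa$ so that this term and the fine scales together contribute at most $\Delta/2$ to (A.8).

For $F^{(1)}$, Hölder's inequality, (A.4) and (A.7) give
$$\frac1N\int W_tF^{(1)}\le\frac1N\|W_t\|_m\|F^{(1)}\|_\infty^{1/m}\|F^{(1)}\|_1^{1-1/m}\le CKN^{-1/m}\big[\mu^p(Ht^{\alpha-1})^{m-p}\big]^{1/m}.$$
We have
$$N^{-1/m}=\theta^2q^{-1/m},\qquad(Ht^{\alpha-1})^{m-p}=H^{(m-p)/\alpha}(\kappa\Delta\lambda_t)^{-m/\beta}.$$
Put $X=\mu^pH^{(m-p)/\alpha}\Delta^{-m/\beta}$. Since $\beta\le1$,
$$\sum_{t\in\mathcal T}\frac1N\int W_tF^{(1)}\le C\Delta(X/q)^{1/m}\sum_{t\in\mathcal T}\lambda_t^{3/4-1/\beta}\le C\Delta(X/q)^{1/m}.\tag{A.10}$$

For $F^{(2)}$, interpolate between $L^1$ and $L^2$, and use $N^{-1}\theta^{-d}=q^{-1}\theta^{d-2}$:
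$$\frac1N\int W_tF^{(2)}\le\frac1N\|W_t\|_P\|F^{(2)}\|_1^{1-2/P}\|F^{(2)}\|_2^{2/P}\le C\big[q^{-1}\mu^pH^{P-p}t^s(\theta/t)^{d-2}\big]^{1/P}.\tag{A.11}$$

**Step 4: summation.** Inserting (A.9)–(A.11) into (A.8) gives
$$\frac\Delta2\le C\mu q^{-m/d}+C\Delta(X/q)^{1/m}+C\big(\mu^pH^{P-p}Z(\Delta)/q\big)^{1/P}.$$
One of the three terms is at least $\Delta/6$. Together with $q\le C$, this yields
$$q\le C\Big(\min\{1,(\mu/\Delta)^{d/m}\}+\mu^pH^{(m-p)/\alpha}\Delta^{-m/\beta}+\mu^pH^{P-p}\Delta^{-P}Z(\Delta)\Big).\tag{A.12}$$

By (A.2), $g_B-d_g(x,x+e)\le G(x,e)$. Hence every pair with $g_B-d_g(x,x+e)>\tau$ lies in $S_\Delta$ for some $\Delta=2^j\tau<b\Lambda$, and its saving is at most $2\Delta$. Lemma A.2 now gives
$$\mathcal A[g]\le C\tau+C\sum_\Delta\Delta\,q(\Delta),$$
where $q(\Delta)=0$ if $S_\Delta$ is empty. The first term of (A.12) contributes at most $C\mu$, because $d/m>1$. The second contributes at most $C\mu^pH^{(m-p)/\alpha}\tau^{1-m/\beta}$, because $m/\beta>1$. The third gives the last term of (2.1). ∎
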